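\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Threshold for the Query Complexity of Mean Field Equilibrium\\ in Multi-Armed Bandit Games with Lipschitz Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean field bandit game, a large population chooses among $M$ arms whose rewards depend on how the population is distributed. Suppose the rewards are $\theta$-Lipschitz in the $\ell_1$ norm and the playing policy is Hedge with smoothing parameter $\beta$ and exploration rate $\eta$. Wang and Jia show that learning converges to a unique \emph{mean field equilibrium} (MFE) when $\kappa=\theta(1-\eta)\beta$ is below $1/4$. We determine how far this condition can be relaxed if any algorithm is allowed and only reward observations are counted. The answer is $\kappa=2$, twice the value at which contraction and uniqueness fail. For $\kappa\le2$, a centralized algorithm finds an $\epsilon$-approximate MFE with a number of queries that is \emph{independent of $M$}, and polynomial in $1/\epsilon$ for fixed $\kappa<2$. For all fixed parameters with $\kappa>2$, there is a constant $\epsilon>0$ at which every randomized algorithm needs $2^{\Omega(M)}$ queries in the worst case, even though a query reveals the rewards of all arms. The same threshold holds for the number of time slots in the $N$-agent game, provided that agents may be coordinated and $N/M$ is at least a large constant.
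\end{abstract}

\section{Introduction}

Mean field models make a multi-armed bandit (MAB) game with many agents manageable, because agents affect each other only through the fraction of the population on each arm. Gummadi \emph{et al.}~\cite{gummadi} analyze such a game with binary rewards and regenerating agents. Wang and Jia~\cite{wangjia} treat continuous rewards without regeneration. Their agents keep reward estimates and play a Hedge policy, as in the payoff-based procedure of Cominetti, Melo and Sorin~\cite{cms}. For $\theta$-Lipschitz rewards, they obtain a unique mean field equilibrium (MFE) and convergence to it under the condition
\[
\kappa:=\theta(1-\eta)\beta<1/4 .
\]

Contraction arguments can improve this condition only up to a point. The softmax function is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$ (see, e.g., \cite{akbas}), which gives contraction for $\kappa<1$. For $\kappa>1$, two arms already allow several equilibria. The corresponding sharp uniqueness boundary in the Euclidean norm, for affine rewards, is given in~\cite{twang}. However, a game with several equilibria may still be easy to solve. For example, Light~\cite{light} computes MFE without contraction when the interaction is low-dimensional.

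On the negative side, Yardim, Goldman and He~\cite{yardim} show that Lipschitz mean field games are PPAD-complete. Finding approximate fixed points of general Lipschitz maps takes exponentially many queries. This was proved by Hirsch, Papadimitriou and Vavasis~\cite{hpv} for deterministic algorithms, by Babichenko~\cite{babichenko} for randomized ones, and by Rubinstein~\cite{rubinstein} in the normalized Euclidean norm. Goldberg and Katzman~\cite{gk} transfer such bounds to games in which each player has small influence. None of these results identifies the interaction strength at which a bandit game becomes hard. We therefore ask: \emph{what is the largest $\kappa$ at which an MFE can be found without exponentially many reward observations?}

In this paper, we show that the answer is $\kappa=2$. There are three difficulties. First, for $1<\kappa\le2$ the equilibrium map can expand distances, and we assume no monotonicity or low-dimensional structure. Second, the usual hard instances are small perturbations of the identity map, and a reward that reproduces the identity on $M$ arms needs $\kappa$ of order $M$. Third, a sharp lower bound must hide an exponentially long path and exclude all unintended equilibria without losing any constant factor.

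For the upper bound, we show that when $\kappa<2$ the equilibrium map shrinks \emph{some} distance in every large, nearly equidistant set. For the lower bound, we let a hidden path wind many times around a public closed curve. The path carries a random codeword that changes a few coordinates at a time, and the reward is a Lipschitz envelope of data placed along the path. Our contributions are as follows, for fixed $\theta,\beta>0$ and $\eta\in[0,1)$.

\begin{itemize}[leftmargin=*]
\item For every $\kappa>2$, we construct Lipschitz rewards on which any randomized algorithm needs $2^{\Omega(M)}$ queries to reach a small constant accuracy (Theorem~\ref{Thm:lower}). This is optimal up to the constant in the exponent.
\item For $\kappa\le2$, we give a centralized algorithm whose number of queries does not depend on $M$ (Theorem~\ref{Thm:upper}). For $\kappa<2$ the number is polynomial in $1/\epsilon$. We do not bound the running time.
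\item For $\kappa>3/2$, deterministic algorithms need $\Omega(1/\epsilon)$ queries even with three arms (Proposition~\ref{Prop:accuracy}). We also carry the threshold $2$ over to $N$ coordinated agents when $N/M$ is large enough (Corollary~\ref{Cor:finite}).
\end{itemize}

\section{Model and Setup}

We use the model of~\cite{wangjia} with arms $\{1,\dots,M\}$. We work in the limit of many agents, and return to finitely many in Section~\ref{Sec:finite}.

\subsection{State and Playing Policy}
A state $s\in[0,1]^M$ lists an estimated reward for each arm. Let $\sm(y)(j)=\exp(y(j))/\sum_k\exp(y(k))$ be the softmax function. Given $\beta>0$ and $\eta\in[0,1)$, an agent in state $s$ draws an arm from the Hedge policy
\begin{equation}\label{Eq:hedge}
\sigma(s)=(1-\eta)\sm(\beta s)+\frac{\eta}{M}\one .
\end{equation}
With $p=\sm(y)$, the derivative of $\sm$ at $y$ in direction $h$ has $\ell_1$ norm $\sum_jp(j)|h(j)-p\cdot h|$. This is at most the standard deviation of $h$ under $p$, and hence at most $\|h\|_\infty$. Therefore
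\begin{equation}\label{Eq:softlip}
\|\sigma(s)-\sigma(s')\|_1\le(1-\eta)\beta\|s-s'\|_\infty .
\end{equation}

\subsection{Mean Field Reward}
A population profile is a point $f$ of the simplex $\Delta^{M-1}$. Arm $j$ pays $r(f,j)\in[0,1]$, and $r(f)$ denotes the vector of all rewards. Our only assumption is that $r$ is $\theta$-\emph{Lipschitz}:
\[
\|r(f)-r(f')\|_\infty\le\theta\|f-f'\|_1 .
\]

\begin{dfn}
A state $s$ is an $\epsilon$-MFE if $\|r(\sigma(s))-s\|_\infty\le\epsilon$. An MFE is a $0$-MFE.
\end{dfn}

Put $\kappa=\theta(1-\eta)\beta$. By Eq.~\eqref{Eq:softlip}, $r\circ\sigma$ is a contraction when $\kappa<1$. To see what happens for $\kappa>1$, take two arms and clip $r(f,j)=\frac12+\theta(2f(j)-1)$ to $[0,1]$. The state $(\frac12+z,\frac12-z)$ is an MFE when $z$ equals $\theta(1-\eta)\tanh(\beta z)$ clipped to $[-\frac12,\frac12]$. This equation has three solutions when $\kappa>1$.

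\subsection{Objective}
An algorithm knows $M,\theta,\beta,\eta$ and $\epsilon$, but not $r$. In each round it \emph{queries} a profile $f$, receives the exact vector $r(f)$, and names a \emph{candidate} state. We count the rounds until a candidate is an $\epsilon$-MFE. Computation between queries is free. One query reveals everything that all agents together could observe in one time slot.

\section{Upper and Lower Bounds for Finding MFE}

\subsection{Upper Bound up to the Threshold}

The algorithm keeps the largest Lipschitz reward consistent with its observations, and queries an equilibrium of that reward. This envelope is McShane's extension~\cite{mcshane}, also familiar from Lipschitz optimization~\cite{shubert}. We allow the query to be slightly misplaced, which will be useful for finite populations. Let $\rho_0=\epsilon/(8\theta)$. Round $n=1,2,\dots$ has three steps.
\begin{enumerate}[leftmargin=*]
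\item Set $\hat r_n(f,j)=\min\bigl\{1,\ \min_{k<n}[r(\tilde f_k,j)+\theta\|f-\tilde f_k\|_1]\bigr\}$.
\item Choose $s_n$ with $s_n=\hat r_n(\sigma(s_n))$, which exists by Brouwer's theorem. Put $f_n=\sigma(s_n)$.
\item Query any $\tilde f_n$ with $\|\tilde f_n-f_n\|_1\le\rho_0$, and name $s_n$. Stop if $\|r(\tilde f_n)-s_n\|_\infty\le\epsilon/2$.
\end{enumerate}

The next lemma gains a factor of almost two over Eq.~\eqref{Eq:softlip}, for at least one pair in any large family. The idea of contracting large separated sets in place of pairs comes from the theory of condensing maps~\cite{darbo}. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{Lem:pair}
For each $\nu\in(0,1]$ there is $n_0=O(\nu^{-3})$ with the following property. Let $0<D\le4$, and let $y_1,\dots,y_{n_0}\in\mathbb R^M$ satisfy $y_k\le y_i+D\one$ and $\|y_k-y_i\|_\infty\le10D$ for all $i<k$. Then $\|\sm(y_i)-\sm(y_k)\|_1\le(\frac12+\nu)D$ for some $i\ne k$.
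\end{lemma}

The proof is in Appendix~\ref{App:pair}.

\begin{theorem}\label{Thm:upper}
Let $0<\epsilon<1$. For every $M$ and every $\theta$-Lipschitz reward, a deterministic algorithm finds an $\epsilon$-MFE within the following number of queries, where $C$ is an absolute constant:

1) $(2+\theta/\epsilon)^{C(2-\kappa)^{-5}}$ if $\kappa<2$;

2) $(2+\theta/\epsilon)^{C\epsilon^{-5}}$ if $\kappa=2$;

3) $1+(1+32\theta/\epsilon)^M$ for any $\kappa$.
\end{theorem}

\begin{proof}
If the algorithm stops in round $n$, then $\|r(f_n)-s_n\|_\infty\le\epsilon/2+\theta\rho_0\le\epsilon$. It remains to count the rounds in which it does not stop, which we call \emph{failed}.

The functions $\hat r_n$ are $\theta$-Lipschitz, nonincreasing in $n$, and at least $r$. Hence for $k<n$,
\begin{align}
s_n&\le s_k+\theta\|f_n-f_k\|_1\one,\label{Eq:onesided}\\
\|s_n-r(f_k)\|_\infty&\le\theta\|f_n-f_k\|_1+2\theta\rho_0.\label{Eq:twosided}
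\end{align}
Eq.~\eqref{Eq:twosided} gives $\|s_n-r(\tilde f_n)\|_\infty\le2\theta\|f_n-f_k\|_1+3\theta\rho_0$. Since $\epsilon/2=4\theta\rho_0$, the profiles $f_n$ of failed rounds are more than $\rho_0/2$ apart. The volume bound for packings of the $\ell_1$ unit ball now gives 3).

Let $\kappa<2$ and $\nu=(2-\kappa)/8$. Take any $n_0+1$ failed rounds, and let $h$ be the largest distance between their profiles. Then $\rho_0/2<h\le2(1-\eta)$. Discard the earliest of these rounds. By Eq.~\eqref{Eq:onesided}, and by Eq.~\eqref{Eq:twosided} with $k$ the discarded round, the remaining vectors $\beta s_n$ satisfy the hypotheses of Lemma~\ref{Lem:pair} with $D=\beta\theta h\le2\kappa\le4$. So two of the profiles are at distance at most
\begin{equation}\label{Eq:shrink}
(1-\eta)(\tfrac12+\nu)D=(\tfrac12+\nu)\kappa h\le(1-2\nu)h .
\end{equation}

Now consider failed profiles whose mutual distances all lie in $(\rho/2,2\rho]$. Color each pair by the integer $i$ for which its distance lies in $\bigl(2\rho(1-2\nu)^{i+1},\,2\rho(1-2\nu)^i\bigr]$. This uses at most $q=\lceil1/\nu\rceil$ colors. By Eq.~\eqref{Eq:shrink}, no $n_0+1$ profiles form a monochromatic clique. The multicolor Ramsey bound shows that there are at most $\Lambda=q^{q(n_0+1)}$ profiles, and $\log\Lambda=O(\nu^{-5})$.

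By taking a maximal separated subset, we can therefore cover the failed profiles in any ball of radius $\rho$ by $\Lambda$ balls of radius $\rho/2$ centered at failed profiles. Start with one ball of radius $2$ and repeat until the radius is at most $\rho_0/2$. Each ball then contains only one failed profile. At most $\lceil\log_2(1+32\theta/\epsilon)\rceil$ repetitions are needed, which proves 1).

For 2), apply 1) to the reward $(1-\epsilon/2)r$ with accuracy $\epsilon/2$. Its value of $\kappa$ is $2-\epsilon$, and it differs from $r$ by at most $\epsilon/2$.
\end{proof}

\subsection{Lower Bound beyond the Threshold}

We first construct a hard fixed point problem, and then turn it into a reward function. Three ingredients come from earlier work: a hidden band across which a displacement field rotates~\cite{hpv}, codewords that keep different parts of the band apart~\cite{rubinstein}, and random directions that can be discovered only one at a time, as in lower bounds for optimization~\cite{carmon}. The new task is to make every coordinate of the map $(2+o(1))$-Lipschitz in the normalized $\ell_1$ norm.

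\subsubsection{Clock, code and band}

A point is a pair $x=(u,v)\in\mathbb R^m\times\mathbb R^m$. Its $2m$ \emph{coordinates} are $x_j^e=v_j+eu_j$, for $j\le m$ and signs $e=\pm1$. Writing $\av_j$ for the average over $j$, we use the norm
\[
\|x\|=\frac1{2m}\sum_{j,e}|x_j^e|=\av_j\max\{|u_j|,|v_j|\}.
\]
Two random sign vectors differ by about $1$ on average, and by $2$ in the worst coordinate. This ratio is the source of the constant $2$.

Fix $\delta\in(0,\frac12]$ and set
\[
\ell=2+2\delta,\quad \ell_0=2+\delta,\quad \lambda=\frac{\delta}{100},\quad K=\Bigl\lceil\frac{1200}{\delta^2}\Bigr\rceil,\quad R=12K,\quad Q=\Bigl\lceil\frac{12}{\delta}\Bigr\rceil .
\]
Next choose an integer $L$ that is sufficiently large in terms of $\delta$. Put $P=4QLR$, $B=2P$ and $T=nP$, where the integer $n\ge2$ is the number of windings of the path. Assume that $2L$ divides $m$.

\emph{Clock.} Split $\{1,\dots,m\}$ into $2L$ equal \emph{groups}, labeled $(h,i)\in\{0,1\}\times\{1,\dots,L\}$. For $j$ in group $(h,i)$, let
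\[
\tau_j=hP/4+iR,\qquad c_j(t)=\dist(t-\tau_j,P\mathbb Z).
\]
Thus $c_j$ is a triangle wave of period $P$ with values in $[0,P/2]$. Let $\omega_j(t)=\pm1$ be its right derivative. We say that $j$ \emph{turns} at the times $\tau_j+\frac P2\mathbb Z$. These times are multiples of $R$ and are different for different groups. So at most one group turns in any interval of length less than $R$.

\emph{Code.} Let $\zeta^0=\one$, and let $\zeta^1,\dots,\zeta^n$ be independent and uniform in $\{\pm1\}^m$. For $t<T+R$, define
\[
\xi_j(t)=\zeta_j^k,\qquad k=\max\bigl\{0,\ \lfloor(t-\tau_j)/P\rfloor+1\bigr\}.
\]
During each period, $\xi(t)$ passes from one codeword to the next, one group at a time. The sign $\xi_j$ changes only when $j$ turns. Call the code \emph{balanced} if, within every group, any two of $\zeta^0,\dots,\zeta^n$ agree on a fraction of the indices that is within $\frac1{4L}$ of $\frac12$.

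\emph{Band.} For a point $p=(t,a)$ of the plane, with \emph{time} $t$ and \emph{amplitude} $a$, put
\[
\Phi(p)=\bigl(c(t),\,a\xi(t)\bigr),\qquad g(p)=8\max\{-t,\,a-1\},\qquad \phi^e(p)=\max\{-1,\ 2-|g(p)-e|\}.
\]
The set $|g|\le4$ is an L-shaped band. It runs up along $t=0$ and then to the right along $a=1$. The functions $\phi^\pm$ give the displacement on the band. They take values in $[-1,2]$ and are $8$-Lipschitz in the maximum norm.

\subsubsection{The hard map}

The map is built from finitely many \emph{sources}. A source $p$ has a position $(t,a)$, a distance function $d_p$, and two small offsets $\pi_p^\pm$. There are three kinds.
\begin{itemize}[leftmargin=*]
\item \emph{Real sources} sit at the points of $\frac1L\mathbb Z^2$ with $|g|\le4$, $a\ge-B$ and $t\le T$. They have $Z_p=\Phi(p)$, $d_p(x)=\|x-Z_p\|$ and $\pi_p^e=\lambda\phi^e(p)$. Those with $|t|\le\frac12$ form the \emph{stem}, where $\xi(t)=\one$. The others form the \emph{track}, where $t>\frac12$ and $a\in[\frac12,\frac32]$.
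\item \emph{Decoys} sit at the points of $\frac1L\mathbb Z^2$ with $t\in[0,P)$ and $a\in[\frac12,\frac32]$. They have $Z_p=(c(t),a\chi)$, where $\chi$ is an auxiliary uniform sign vector, $d_p(x)=\mathbb E_\chi\|x-Z_p\|$, and $\pi_p^e=3\lambda$. Decoys do not depend on the code.
\item The \emph{floor} is one further source at $(0,-B)$, with $d_p\equiv0$ and $\pi_p^e=0$.
\end{itemize}
Define
\begin{align}
V_j^e(p,x)&=a+e\,c_j(t)+\pi_p^{e\omega_j(t)}-\ell\,d_p(x),\nonumber\\
U_j^e(x)&=\max\{V_j^e(p,x):\ p\text{ is a source}\},\nonumber\\
H_j^e(x)&=\max\{V_j^e(p,x):\ p\text{ is a real source with }\xi_j(t)=-1\},\nonumber\\
F_j^e(x)&=\min\{U_j^e(x),\,-H_j^{-e}(x)\},\label{Eq:F}
\end{align}
where $\max\emptyset=-\infty$. Near the band, $U$ recovers the clock and the amplitude, and $H$ restores the signs of the code. Since $H_j^e\le U_j^e$, we have
\begin{equation}\label{Eq:sandwich}
U_j^e-\max\{0,\,U_j^++U_j^-\}\le F_j^e\le U_j^e .
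\end{equation}
Each $d_p$ is $1$-Lipschitz, and $-B-P/2\le U_j^e\le P/2+2$. So for every choice of the code,
\begin{equation}\label{Eq:Flip}
|F_j^e(x)-F_j^e(x')|\le\ell\|x-x'\|,\qquad |F_j^e(x)|\le3P .
\end{equation}

The \emph{twin} $\bar p$ of a track source $p=(t,a)$ is the decoy at $(t\bmod P,\,a)$. We say that $x$ \emph{detects} $p$ if $d_p(x)<d_{\bar p}(x)-\lambda/3$. The next two lemmas say that distant parts of the band do not interfere, and that approximate fixed points occur only at its far end. They are proved in Appendices~\ref{App:interfere} and~\ref{App:location}.

\begin{lemma}\label{Lem:interfere}
Let the code be balanced, and let $p=(t,a)$ and $p'=(t',a')$ be sources. If $V_j^+(p,x)+V_j^-(p',x)>0$ for some $j$ and $x$, then both sources are real and $|t-t'|\le3K$.
\end{lemma}

\begin{lemma}\label{Lem:location}
Let the code be balanced. If $\|F(x)-x\|\le1/L$, then $x$ detects a track source with $t\ge(n-1)P$.
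\end{lemma}

\begin{theorem}\label{Thm:fixed}
For each $\delta\in(0,\frac12]$ there is $c_0>0$ such that the following holds for all large $m$ divisible by $2L$ and a suitable $n$. For any randomized algorithm that adaptively evaluates the random map $F$, the probability that one of its first $2^{c_0m}$ queries satisfies $\|F(x)-x\|\le1/L$ is at most $2^{-c_0m}$.
\end{theorem}

\begin{proof}
Suppose that the code is balanced and $x$ does not detect $p$. As $\pi_p^e\le2\lambda$ and $\ell\le3$, we have $V_j^e(p,x)\le V_j^e(\bar p,x)$ for all $j,e$. By Lemma~\ref{Lem:interfere}, also
\[
-V_j^{-e}(p,x)\ge-V_j^{-e}(\bar p,x)\ge U_j^e(x).
\]
So deleting any set of undetected track sources changes neither $U(x)$ nor $F(x)$.

Let $F_k$ be the map obtained by deleting all track sources with $t\ge kP$. It depends only on $\zeta^1,\dots,\zeta^k$. Fix the algorithm's random choices, and simulate it by answering its $k$-th query $x_k$ with $F_k(x_k)$, for $1\le k\le n-1$. Then $x_k$ depends only on $\zeta^1,\dots,\zeta^{k-1}$.

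For a track source $p$ with $t\ge kP$, the vector $\xi(t)$ uses only $\zeta^k,\dots,\zeta^n$. It is therefore uniform and independent of $x_k$. Given $x_k$, the distance $d_p(x_k)$ is an average of $m$ independent terms, each with range at most $3$, and its mean is $d_{\bar p}(x_k)$. By Hoeffding's inequality, $x_k$ detects $p$ with probability at most $\exp(-2m\lambda^2/81)$. Similarly, a given pair of codewords violates balance on a given group with probability at most $2\exp(-m/(16L^3))$.

There are at most $L(L+1)nP$ track sources. Hence there are $C_1,c_1>0$, depending only on $\delta$, such that with probability at least $1-C_1n^2\exp(-c_1m)$ the code is balanced and no $x_k$ detects a source with $t\ge kP$. On this event $F(x_k)=F_k(x_k)$ for every $k$, so the simulation is the true run. By Lemma~\ref{Lem:location}, none of $x_1,\dots,x_{n-1}$ is a $(1/L)$-approximate fixed point. Take $n=\lceil\exp(c_1m/4)\rceil$ and $c_0$ small enough.
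\end{proof}

\subsubsection{From the hard map to a reward function}

\begin{theorem}\label{Thm:lower}
Fix $\theta,\beta>0$ and $\eta\in[0,1)$ with $\kappa>2$. There are $\epsilon,c>0$ such that, for every large $M$, some distribution over $\theta$-Lipschitz rewards has the following property. For every randomized algorithm, the probability that one of its first $2^{cM}$ candidates is an $\epsilon$-MFE is at most $2^{-cM}$.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,\frac12]$ and $b\in(0,\beta]$ with $\ell\exp(2b)<\kappa$. Let $m$ be the largest multiple of $2L$ with $4m\le M$, and draw $F$ as in Theorem~\ref{Thm:fixed}. To each of its $2m$ coordinates $i=(j,e)$ assign two arms, $i$ and $\bar i$. Define
\begin{equation}\label{Eq:psi}
\psi(z)=\ln\Bigl(\frac{Mz-\eta}{1-\eta}\text{ clipped to }[\exp(-2b),\exp(2b)]\Bigr).
\end{equation}
This function is Lipschitz with constant $M\exp(2b)/(1-\eta)$. With $\alpha=b/(6P)$, set
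\[
x_i(f)=\frac{\psi(f(i))-\psi(f(\bar i))}{2\alpha},\qquad
r(f,i)=\frac12+\frac\alpha\beta F_i(x(f)),\qquad r(f,\bar i)=1-r(f,i).
\]
Any remaining arms pay $\frac12$. By Eq.~\eqref{Eq:Flip}, all rewards are within $b/(2\beta)\le\frac12$ of $\frac12$, and
\[
\|r(f)-r(f')\|_\infty\le\frac{\alpha\ell}{\beta}\|x(f)-x(f')\|\le\frac{M}{4m}\cdot\frac{\ell\exp(2b)}{(1-\eta)\beta}\,\|f-f'\|_1 .
\]
Since $M/(4m)\to1$, the reward is $\theta$-Lipschitz for large $M$.

Let $\epsilon=\alpha/(\beta L)$, and let $s$ be an $\epsilon$-MFE. Then $\beta|s(k)-\frac12|\le b$ for every arm $k$. So the clipping in Eq.~\eqref{Eq:psi} is inactive at $f=\sigma(s)$, and $x=x(\sigma(s))$ satisfies
\[
x_i=\frac{\beta}{2\alpha}\bigl(s(i)-s(\bar i)\bigr),\qquad |x_i-F_i(x)|\le\frac{\beta\epsilon}{\alpha}=\frac1L .
\]
Simulate each round by two queries to $F$: one at $x(f)$ for the queried profile $f$, and one at $x(\sigma(s))$ for the candidate $s$. The claim follows from Theorem~\ref{Thm:fixed}.
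\end{proof}

Together, Theorems~\ref{Thm:upper} and~\ref{Thm:lower} determine the dependence on $M$ at every sufficiently small fixed accuracy. The query complexity is bounded when $\kappa\le2$ and is $2^{\Theta(M)}$ when $\kappa>2$. No value of $\kappa$ gives intermediate growth.

\section{Accuracy and Model Extension}

\subsection{Dependence on the Accuracy}
For $\kappa<1$, iterating $r\circ\sigma$ takes $O(\log(1/\epsilon))$ queries. This rate cannot be kept all the way to the threshold. We use the following known bound~\cite{hpv,chendeng}. There is a constant $\Lambda_0$ such that a deterministic algorithm needs $\Omega(1/\epsilon)$ evaluations, in the worst case, to find an $\epsilon$-approximate fixed point of a $\Lambda_0$-Lipschitz map $G:[0,1]^2\to[0,1]^2$, in the maximum norm.

\begin{proposition}\label{Prop:accuracy}
Fix parameters with $\kappa>3/2$, and let $M=3$. As $\epsilon\to0$, every deterministic algorithm needs $\Omega(1/\epsilon)$ queries in the worst case to find an $\epsilon$-MFE.
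\end{proposition}

\begin{proof}
Choose $b\in(0,\beta/4]$ and $\mu\in(0,1)$ with $\frac32\exp(2b)(1+2\mu\Lambda_0)\le\kappa$. Let $z_j=\psi(f(j))$ with $\psi$ from Eq.~\eqref{Eq:psi}, let $w=(z_1-z_3,z_2-z_3)/b$, and let $\Pi$ clip to $[0,1]^2$. Define
\[
r(f)=\tfrac12\one+\beta^{-1}\bigl[(1-\mu)z+\mu b\,(G(\Pi w),0)\bigr]\in[0,1]^3 .
\]
On the simplex, $|f(j)-f'(j)|\le\frac12\|f-f'\|_1$, so this reward is $\theta$-Lipschitz.

Let $s$ be an $\epsilon$-MFE with $\epsilon\le\mu b/(2\beta)$, and take $f=\sigma(s)$. Write $\osc$ for the largest entry of a vector minus the smallest. The vector $z$ is a shifted and clipped copy of $\beta s$, so $\osc(z)\le\osc(\beta s)$. Hence
\[
\osc(\beta s)\le(1-\mu)\osc(\beta s)+\mu b+2\beta\epsilon,
\]
which gives $\osc(\beta s)\le2b$. The clipping in $\psi$ is therefore inactive. Subtracting the third equilibrium condition from the first two gives $\|w-G(\Pi w)\|_\infty\le2\beta\epsilon/(\mu b)$. So $\Pi w$ is an $O(\epsilon)$-approximate fixed point of $G$, and each reward query costs one evaluation of $G$.
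\end{proof}

\subsection{Finitely Many Agents}\label{Sec:finite}
Now let there be $N$ agents. In each time slot they play arms $a^1,\dots,a^N$ with empirical profile $f$, and agent $i$ receives $r(f,a^i)$. Call $(s^1,\dots,s^N)$ an \emph{$N$-agent $\epsilon$-MFE} if
\[
\bigl|s^i(j)-\mathbb E[r(f,j)\mid a^i=j]\bigr|\le\epsilon\quad\text{for all }i,j,
\]
where the arms $a^k\sim\sigma(s^k)$ are independent. For $\epsilon=0$, these are the rest points of the learning ODE in~\cite{wangjia}. A \emph{learning rule} is any randomized procedure that chooses the agents' arms and states from all past arms and rewards. The decentralized Hedge update of~\cite{wangjia}, with any stepsizes, is one example.

\begin{corollary}\label{Cor:finite}
Fix $\theta,\beta>0$ and $\eta\in[0,1)$.

1) If $\kappa\le2$, $0<\epsilon<1$ and $N\ge100M(1+\theta/\epsilon)^2$, then some learning rule reaches an $N$-agent $\epsilon$-MFE, for every $\theta$-Lipschitz reward, within a number of slots that depends on neither $M$ nor $N$.

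2) If $\kappa>2$, there are $\epsilon,c,C>0$ such that the following holds for large $M$ and all $N\ge CM$. For every learning rule there is a $\theta$-Lipschitz reward for which the probability of visiting an $N$-agent $\epsilon$-MFE within $2^{cM}$ slots is at most $2^{-cM}$.
\end{corollary}

\begin{proof}
Let $\bar f=\frac1N\sum_i\sigma(s^i)$. Since $\mathrm{var}[f(j)]\le\bar f(j)/N$, we have $\mathbb E\|f-\bar f\|_1\le\sqrt{M/N}$. Fixing one agent's arm moves $f$ by at most $2/N$. Hence
\begin{equation}\label{Eq:finite}
\bigl|\mathbb E[r(f,j)\mid a^i=j]-r(\bar f,j)\bigr|\le\epsilon_N:=3\theta\sqrt{M/N}.
\end{equation}

For 1), any profile can be realized to within $3M/N$ with every arm occupied: put one agent on each arm and divide the rest proportionally. One slot then answers one query. Also $3M/N\le\epsilon/(32\theta)$, which is within the tolerance of the algorithm of Theorem~\ref{Thm:upper} at accuracy $\epsilon/2$. Give its output to every agent, and apply Eq.~\eqref{Eq:finite} with $\epsilon_N\le\epsilon/2$.

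For 2), an $N$-agent $\epsilon$-MFE satisfies $\|s^i-r(\bar f)\|_\infty\le\epsilon+\epsilon_N$ for all $i$. By Eq.~\eqref{Eq:softlip}, $\|\sigma(s^1)-\bar f\|_1\le2(1-\eta)\beta(\epsilon+\epsilon_N)$. So $s^1$ is a $(1+2\kappa)(\epsilon+\epsilon_N)$-MFE. Simulate each slot by one query, name $s^1$ as the candidate, and apply Theorem~\ref{Thm:lower} with $\epsilon$ small and $C$ large.
\end{proof}

\section{Conclusion}
For general Lipschitz rewards, the condition $\theta(1-\eta)\beta<1/4$ can be relaxed to $\theta(1-\eta)\beta\le2$ if the aim is to find an approximate MFE from a number of observations independent of the number of arms. Beyond $2$, every algorithm needs exponentially many observations in the worst case. Our upper bound uses coordination and unrestricted computation, and does not assert that the Hedge update itself converges for $1\le\kappa\le2$. We leave open whether a simple decentralized rule attains the threshold, and whether $\mathrm{polylog}(1/\epsilon)$ queries suffice for $1<\kappa<3/2$.

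\appendix

\section{Proof of Lemma~\ref{Lem:pair}}\label{App:pair}

We first reduce to vectors that lie in a common box and have a common normalizer. Let $b_k=\min_{i\le k}y_i$, coordinatewise. Then $b_k$ is nonincreasing in $k$, and $b_k\le y_k\le b_k+D\one$. Write $S(y)=\sum_j\exp(y(j))$. Each of the sequences $\ln S(b_k)$ and $\ln S(y_k)$ lies in an interval of length $10D$.

Put $\nu'=\nu/224$, $n_1=1+\lceil1/\nu\rceil$ and $n_0=n_1\lceil10/\nu'\rceil^2$. By the pigeonhole principle, there is a set $I$ of $n_1$ indices on which both sequences vary by at most $\nu'D$. Let $b$ be $b_k$ for the last $k\in I$, and let $S^*=\max_{k\in I}S(y_k)$. For $k\in I$, define
\[
q_k(j)=\min\{\exp(y_k(j)),\,\exp(b(j)+D)\}/S^* .
\]
The truncation removes total mass at most $\exp(D)(S(b_k)-S(b))/S^*\le\exp(4)\nu'D$. Replacing $S(y_k)$ by $S^*$ removes at most $\nu'D$. Hence
\begin{equation}\label{Eq:truncate}
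\|q_k-\sm(y_k)\|_1\le56\nu'D=\nu D/4,\qquad\|q_k\|_1\le1 .
\end{equation}

Fix $j$. The numbers $q_k(j)$, $k\in I$, lie in an interval $[l,h]$ with $l=\exp(b(j))/S^*$ and $h=l\exp(D)$. Let $\bar q$ be their mean, and let $i,k$ be independent and uniform in $I$. The inequality $|z-z'|\le z(1-z')+z'(1-z)$ on $[0,1]$, rescaled to $[l,h]$, gives
\[
\mathbb E|q_i(j)-q_k(j)|\le\frac{2(\bar q-l)(h-\bar q)}{h-l}\le\frac{2\bar q(\sqrt h-\sqrt l)^2}{h-l}=2\bar q\tanh(D/4)\le\frac{\bar qD}{2}.
\]
The second step uses $\bar q+lh/\bar q\ge2\sqrt{lh}$. Summing over $j$ gives $\mathbb E\|q_i-q_k\|_1\le D/2$. So some $i\ne k$ satisfy $\|q_i-q_k\|_1\le\frac{n_1}{n_1-1}\cdot\frac D2\le\frac{(1+\nu)D}{2}$. Eq.~\eqref{Eq:truncate} completes the proof. \qed

\section{Proof of Lemma~\ref{Lem:interfere}}\label{App:interfere}

\subsection{Preliminary}
Write $\Delta(t,t')=\dist(t-t',P\mathbb Z)$ for the phase distance. Note that $\|c(t)-c(t')\|_\infty\le\Delta(t,t')$.

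\begin{lemma}\label{Lem:clock}
For all real $t,t',w$,
\begin{align}
\av_j|c_j(t)-c_j(t')|&\ge\Delta(t,t')/8,\label{Eq:clock1}\\
\ell_0\av_j\max\{w,\,|c_j(t)-c_j(t')|\}&\ge w+\|c(t)-c(t')\|_\infty.\label{Eq:clock2}
\end{align}
\end{lemma}

\begin{proof}
By periodicity and symmetry, assume $t'=t+\Delta$ with $0\le\Delta\le P/2$. The label $h\in\{0,1\}$ splits the indices into two halves. It suffices to find a half on which
\begin{equation}\label{Eq:half}
|c_j(t)-c_j(t')|\ge\max\bigl\{\Delta/4,\ (2/\ell_0)\|c(t)-c(t')\|_\infty\bigr\}.
\end{equation}
For Eq.~\eqref{Eq:clock2}, we then bound each term of the other half from below by $\max\{w,0\}$.

If one half does not turn in $(t,t')$, then $|c_j(t)-c_j(t')|=\Delta$ on that half, and Eq.~\eqref{Eq:half} holds. Otherwise $\Delta\ge P/4-LR=(Q-1)LR$. Consider the reference waves $c^h(t)=\dist(t-hP/4,P\mathbb Z)$. The point $\frac12(c^0+c^1,\,c^0-c^1)$ moves at unit speed around an axis-parallel square of side $P/4$. The $\ell_1$ distance between its positions at $t$ and $t'$ is $D_0=\max_h|c^h(t)-c^h(t')|$. Thus $D_0\ge\min\{\Delta,P/4\}\ge(Q-1)LR$.

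Each $c_j$ is within $LR$ of the reference wave of its half. So $\|c(t)-c(t')\|_\infty\le D_0+2LR$, while $|c_j(t)-c_j(t')|\ge D_0-2LR$ on the half that attains $D_0$. Eq.~\eqref{Eq:half} follows from $(Q-3)/(Q+1)\ge2/\ell_0$ and $(Q-3)LR\ge P/8$.
\end{proof}

\begin{lemma}\label{Lem:separate}
Let $z=(c(t),a\chi)$ and $z'=(c(t'),a'\chi')$, where $\chi,\chi'$ are possibly random sign vectors and $\Delta=\Delta(t,t')\le4K$. Consider the groups that do not turn on the closed shortest arc between $t$ and $t'$ modulo $P$. Suppose that in each of them, $|a\chi_j-a'\chi'_j|=|a|+|a'|$ for an expected fraction at least $\frac12-\frac1{4L}$ of the indices. Then
\[
\ell_0\,\mathbb E\|z-z'\|\ge\Delta+|a|+|a'| .
\]
\end{lemma}

\begin{proof}
On each such group, $|c_j(t)-c_j(t')|=\Delta$. So the expected group average of $\max\{\Delta,|a\chi_j-a'\chi'_j|\}$ is at least $(\frac12-\frac1{4L})(\Delta+|a|+|a'|)$. At most one group is excluded, and $(1-\frac1{2L})(\frac12-\frac1{4L})\ge1/\ell_0$ for large $L$.
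\end{proof}

\subsection{Detailed proof}
Let $\Sigma=V_j^+(p,x)+V_j^-(p',x)$. If one source is the floor, then $\Sigma\le(P/2-B)+(P/2+2)<0$.

Otherwise let $D=\mathbb E\|Z_p-Z_{p'}\|$, with independent auxiliary signs even if $p=p'$. The triangle inequality gives $d_p(x)+d_{p'}(x)\ge D$, so
\[
\Sigma\le\|c(t)-c(t')\|_\infty+a+a'+6\lambda-\ell_0D-\delta D .
\]
If $\Delta(t,t')>3K$, then Lemma~\ref{Lem:clock} gives $\ell_0D\ge\|c(t)-c(t')\|_\infty$ and $\delta D\ge3K\delta/8>4$. As $a+a'\le3$, we get $\Sigma<0$.

Now let $\Delta(t,t')\le3K$, and suppose the conclusion of the lemma fails. Then either one source is a decoy, or both are real and $t-t'$ is within $3K$ of a nonzero multiple of $P$. In the first case, the hypothesis of Lemma~\ref{Lem:separate} holds because the auxiliary signs are uniform. In the second case, $\xi(t)$ and $\xi(t')$ use different codewords on every group that does not turn on the arc, so it holds by balance. In both cases one of the amplitudes is at least $\frac12$. Therefore $\ell_0D\ge\|c(t)-c(t')\|_\infty+|a|+|a'|$ and $D\ge\frac15$. This gives $\Sigma\le6\lambda-\delta/5<0$. \qed

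\section{Proof of Lemma~\ref{Lem:location}}\label{App:location}

Let $y=F(x)=(u,v)$, so that $\|x-y\|\le1/L$. All of $d_p,V,U,H$ are evaluated at $x$. The notation $O(\cdot)$ hides absolute constants only. Since $K$ and $\lambda$ do not depend on $L$, we may assume that each $O(K/L)$ term below is smaller than $\lambda/2$.

For a source $p$ other than the floor, put $z_p=(c(t),a\one)$. On the stem $Z_p=z_p$, and elsewhere $|a|\le\frac32$. Hence
\begin{equation}\label{Eq:crude}
\bigl|d_p-\|x-z_p\|\bigr|\le3 .
\end{equation}
Steps 1 and 2 confine the relevant sources to a short range of phases. Steps 3 and 4 show that $x$ is close to $\Phi(p^*)$ for a point $p^*$ of the plane. Step 5 shows that $p^*$ lies at the end of the band.

\paragraph{Step 1: some source $p_0$ other than the floor has $d_{p_0}\le K_0:=21/\delta$.}
Let $A=\max_j\frac12(U_j^++U_j^-)$. The floor gives $A\ge-B$, and Eq.~\eqref{Eq:sandwich} gives $v_j\le A$ for all $j$. By Eq.~\eqref{Eq:crude}, every source other than the floor satisfies
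\begin{equation}\label{Eq:height}
d_p+4\ge\|y-z_p\|\ge\av_j\max\{|u_j-c_j(t)|,\ a-A\}.
\end{equation}
Choose $j$ attaining $A$, and sources $p,p'$ attaining $U_j^+$ and $U_j^-$.

Suppose neither is the floor. Adding Eq.~\eqref{Eq:height} for $p$ and $p'$, and applying Eq.~\eqref{Eq:clock2} with $w=a+a'-2A$, we obtain
\[
\ell_0(d_p+d_{p'}+8)\ge\|c(t)-c(t')\|_\infty+a+a'-2A\ge\ell(d_p+d_{p'})-6\lambda .
\]
The second inequality follows from $2A=V_j^+(p)+V_j^-(p')$. Hence $\delta(d_p+d_{p'})\le8\ell_0+6\lambda\le21$.

Suppose exactly one is the floor, and call the other $p$. Then
\[
2A\le\|c(t)-c(0)\|_\infty+a+1-2d_p-B,\qquad a-A\le d_p+4 .
\]
If $p$ is on the stem, then $\|c(t)-c(0)\|_\infty\le\frac12$. So $A+B+d_p\le6$, and $d_p\le6$. If $p$ is not on the stem, then $a\in[\frac12,\frac32]$, and the two inequalities give $B\le P/2+11$, which is false.

Finally, suppose both are the floor. Then $A=-B$, so every $U_i^e$ equals its floor value. By Eq.~\eqref{Eq:sandwich}, $y=\Phi(0,-B)$. The real source at $(0,-B)$ then has distance at most $1$.

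\paragraph{Step 2: only sources near $p_0$ attain the maxima.}
Write $p_0=(t_0,a_0)$. Call a source \emph{near} if $\Delta(t,t_0)\le K$ and $|a-a_0|\le K$. We claim that a source $p$ that attains any $U_j^e$ is near.

Suppose $p$ is not the floor. From $V_j^e(p)\ge V_j^e(p_0)$ and Eqs.~\eqref{Eq:clock2} and~\eqref{Eq:crude},
\begin{align*}
\ell d_p&\le\|c(t)-c(t_0)\|_\infty+|a-a_0|+1+3K_0\\
&\le\ell_0\|z_p-z_{p_0}\|+1+3K_0\le\ell_0(d_p+K_0+6)+1+3K_0 .
\end{align*}
As $K_0\ge42$, this gives $d_p\le6K_0/\delta$, and then $\|z_p-z_{p_0}\|\le7K_0/\delta\le K/8$. By Eq.~\eqref{Eq:clock1}, $p$ is near.

If $p$ is the floor, the same comparison gives $a_0\le-B+\|c(t_0)-c(0)\|_\infty+1+3K_0<0$. So $p_0$ is on the stem. Then $|t_0|\le\frac12$ and $-B\le a_0\le-B+2+3K_0$, so the floor is near.

\paragraph{Step 3: the maxima are described by one point of the plane.}
For a near source $p$, let $\hat t$ be the representative of $t$ modulo $P$ in $[t_0-K,t_0+K]$. Put
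\[
w^e(p)=a+e\hat t+\pi_p^e-\ell d_p,\qquad W^e=\max_{p\text{ near}}w^e(p).
\]
Define $p^*=(t^*,a^*)$ by $W^e=a^*+et^*$ for both signs $e$. Call a near source that attains $W^+$ or $W^-$ a \emph{winner}. Since $p_0$ is near and $d_{p_0}\le K_0$, we have $|W^e-a_0-et_0|\le3K$. Hence $|t^*-t_0|\le3K$ and $|a^*-a_0|\le3K$.

Call an index $j$ \emph{good} if it does not turn in $I=[t_0-4K,t_0+4K]$. The indices that are not good form at most one group. For good $j$, the slope $\omega_j$ is constant on $I$, and every near source satisfies
\[
V_j^e(p)=w^{e\omega_j}(p)+e\bigl(c_j(t_0)-\omega_jt_0\bigr).
\]
By Step 2, $U_j^e$ is attained exactly by the winners for $W^{e\omega_j}$, and
\begin{equation}\label{Eq:normal}
U_j^e=a^*+e\,c_j(t^*)\qquad\text{for good }j .
\end{equation}
In particular, $a^*\ge-B$. For an arbitrary index $j$, Step 2 and comparison with $p_0$ give $U_j^e=a^*+ec_j(t^*)+O(K)$. Since $a^*\le\frac32+3K$, Eq.~\eqref{Eq:sandwich} gives
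\begin{equation}\label{Eq:bad}
y_j^e=a^*+e\,c_j(t^*)+O(K)\qquad\text{for all }j .
\end{equation}
We are free to add a multiple of $P$ to the reference time $t_0$. This shifts $I$, $t^*$ and every $\hat t$ by that multiple. It leaves $a^*$, the winners and the good indices unchanged.

\paragraph{Step 4: $x$ is close to $\Phi(p^*)$.}
We show that, after such a shift,
\begin{equation}\label{Eq:close}
\|x-\Phi(p^*)\|=O(K/L),
\end{equation}
and every winner has $\hat t=t$ and is either real or the floor.

\emph{Case $a^*>0$.} For good $j$ we have $U_j^++U_j^-=2a^*>0$. By Lemma~\ref{Lem:interfere}, all winners are real, and each winner for $W^+$ is within time $3K$ of each winner for $W^-$. So we can shift $t_0$ to make $\hat t=t$ for all winners. For good $j$, the sign $\xi_j$ is constant on $I$.
\begin{itemize}[leftmargin=*]
\item If this sign is $-1$, the winners also enter $H_j^\pm$. So $H_j^\pm=U_j^\pm$, and $y_j^e=-a^*+ec_j(t^*)$.
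\item If this sign is $+1$, a real source that enters $H_j^{-e}$ has its time outside $I$, more than $3K$ from every winner. Lemma~\ref{Lem:interfere} gives $U_j^e+H_j^{-e}\le0$, so $y_j^e=a^*+ec_j(t^*)$.
\end{itemize}
Thus $y$ and $\Phi(p^*)$ agree at all good indices. At the others they differ by $O(K)$, by Eq.~\eqref{Eq:bad} and $0<a^*=O(K)$. This proves Eq.~\eqref{Eq:close}.

\emph{Case $a^*\le0$.} Put $z^*=(c(t^*),a^*\one)$. By Eqs.~\eqref{Eq:sandwich} and~\eqref{Eq:normal}, $y$ and $z^*$ agree at all good indices. With Eq.~\eqref{Eq:bad}, this gives $\|x-z^*\|=O(K/L)$.

Let $p$ be a near decoy or a near track source, and put $D=\mathbb E\|Z_p-z^*\|$. In each group, the sign vector of $Z_p$ equals $+1$ on an expected fraction at least $\frac12-\frac1{4L}$ of the indices. For a track source this follows from balance and $\zeta^0=\one$. Lemma~\ref{Lem:separate} gives $\ell_0D\ge|\hat t-t^*|+a-a^*$, and so $D\ge\frac15$. Therefore
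\[
w^e(p)-W^e\le\ell_0D+3\lambda-\ell D+O(K/L)\le4\lambda-\delta/5<0 .
\]
So every winner is a stem source or the floor. Shift $t_0$ into $[-P/2,P/2]$. Then $\hat t=t$ for all winners, and $|t^*|\le4K+\frac12<R$. Hence $\xi(t^*)=\one$ and $z^*=\Phi(p^*)$, which proves Eq.~\eqref{Eq:close}.

\paragraph{Step 5: $p^*$ lies at the end of the band.}
Suppose that a real winner $p$ attains $W^e$. Let $D=\|p-p^*\|_\infty$, so that $D\le4K$. Each good index contributes exactly $D$ to the average that defines $\|\Phi(p)-\Phi(p^*)\|$. By Eq.~\eqref{Eq:close}, $d_p\ge D-O(K/L)$. Since $2+8\lambda\le\ell$,
\[
0=w^e(p)-W^e\le2D+\lambda\phi^e(p^*)+8\lambda D-\ell D+O(K/L)\le\lambda\phi^e(p^*)+O(K/L).
\]
This is impossible if $\phi^e(p^*)=-1$. In that situation the floor attains $W^e$, so we are in the case $a^*\le0$, and $a^*+et^*=-B\le a^*$. We have shown that
\begin{equation}\label{Eq:floor}
\phi^e(p^*)=-1\quad\Longrightarrow\quad a^*\le0\ \text{ and }\ et^*\le0 .
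\end{equation}
If $g(p^*)>2$, then $\phi^-(p^*)=-1$. By Eq.~\eqref{Eq:floor}, $a^*\le0\le t^*$, so $g(p^*)\le0$, a contradiction. If $g(p^*)<-2$, then $\phi^+(p^*)=-1$. By Eq.~\eqref{Eq:floor}, $t^*\le0$, so $g(p^*)\ge0$, again a contradiction. Hence $|g(p^*)|\le2$, and $\phi^e(p^*)\ge1$ for some sign $e$.

Suppose that $t^*\le T$. As $a^*\ge-B$, a point $p$ of $\frac1L\mathbb Z^2$ nearest to $p^*$ is a real source, and its time lies in $I$. The vectors $\xi(t)$ and $\xi(t^*)$ differ on at most one group, and can differ only if $p$ is on the track, where $|a|\le\frac32$. So $\|\Phi(p)-\Phi(p^*)\|=O(1/L)$ and $d_p=O(K/L)$. For good $j$, Eq.~\eqref{Eq:normal} then gives
\[
V_j^{e\omega_j}(p)-U_j^{e\omega_j}\ge\lambda\phi^e(p^*)-O(K/L)>0,
\]
which contradicts the definition of $U$.

Therefore $t^*>T$, and we are in the case $a^*>0$. Take a good $j$ and a winner $p$ that attains $U_j^+$. It is a track source with $t\ge t^*-4K\ge(n-1)P$. If $x$ did not detect $p$, then $V_j^+(\bar p)\ge V_j^+(p)$, so the decoy $\bar p$ would also attain $U_j^+$. Since $U_j^++U_j^->0$, this contradicts Lemma~\ref{Lem:interfere}. Hence $x$ detects $p$. \qed

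\end{document}
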